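# Exact Minimax Risk Together with Asymptotic Efficiency for Means of Bounded Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Schlag (2007) showed that, for bounded outcomes and a loss that depends only on means, minimax risk is attained by randomly rounding the data to binary values. The resulting strategy gains nothing when the variance is small. We show when this price can be avoided.

Consider independent, identically distributed observations in $[0,1]^K$. Let $g$ be a strategy whose risk in large samples stays below the minimax value, by a margin, at distributions not concentrated near the boundary of the cube, even if a vanishing fraction of the data is withheld. Suppose that losses have bounded second moments, and that a binary minimax strategy can be misled by altering a vanishing fraction of the sample. Then there is a strategy that is exactly minimax at every sample size and equals $g$ on all samples except those concentrated in a shrinking neighborhood of the boundary. The last assumption cannot be dropped.

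We obtain an exactly minimax estimator under quadratic loss that equals the sample mean outside these exceptional samples. There are similar results for fixed-length intervals with limiting coverage above one half and for choice between two treatments with equal sample sizes. We also construct a randomized one-sided test of a single mean that is at least as good as the most powerful binomial test at every distribution and sample size, and that has the local asymptotic power of the t test.

Keywords: exact, distribution-free, minimax risk, asymptotic efficiency, randomization.

JEL classification: C12, C13, C14, C44.

## 1 Introduction

This paper concerns decisions about the means of variables with known bounds. A strategy for such a problem can be judged by its maximal risk at the actual sample size, or by its risk at a given distribution in large samples. We ask whether one strategy can be optimal in both senses.

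We begin with what is known. Proposition 1 of Schlag (2007) settles the first criterion, using a device that he traces to Cucconi (1968) and Gupta and Hande (1992). Each outcome $y\in[0,1]$ is replaced by a Bernoulli draw with mean $y$, and a minimax strategy for binary data is applied. Every distribution then becomes as difficult as a binary one. Under the uniform distribution, for instance, rounding triples the variance. Schlag closes by asking for other ways to treat interior outcomes that preserve minimax risk. Averaging out the randomization is not enough. Under quadratic loss it gives the estimator of Hodges and Lehmann (1950), whose normalized risk tends to $\sigma^2+(\mu-\frac12)^2$, against $\sigma^2$ for the sample mean.

A second literature combines asymptotic efficiency with finite-sample *validity*. It includes Romano and Wolf (2000), the analysis of Gaffke's interval by Vlassis and Thomas (2026) and Ming et al. (2026), and the tests of Martinez-Taboada and Ramdas (2026) and Zhu and Duchi (2026). The recent leave-one-out betting test [6] is exact and efficient, and it reduces to the randomized binomial test on binary data. Minimax risk requires in addition that worst-case power be exactly optimal. To our knowledge this has not been shown for any of these procedures.

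Our results are as follows.

- Proposition 1 strengthens Schlag's theorem under three conditions, none of which involves convexity or continuity of the loss. We keep his maximal risk exactly, while following a prescribed better strategy on all samples that are not concentrated near the boundary of the cube.
- Proposition 2 treats bounded losses and independent components with means bounded away from 0 and 1. It assumes that more data lower minimax risk and that tampering raises risk. If variances are smaller than binary variances by a factor $\kappa$, then one exactly minimax strategy asymptotically guarantees the minimax risk of $\kappa N$ binary observations, without knowing $\kappa$.
- Corollaries 1–3 verify the conditions for quadratic loss, for fixed-length intervals with limiting coverage above one half, and for regret with two equal samples.
- Proposition 3 gives a one-sided test of a single mean that dominates Schlag's test and is asymptotically efficient.

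The gains are large-sample gains. For small samples our strategies are Schlag's.

The obvious approach is to switch to the better strategy when the sample contains many interior outcomes. It faces two obstacles. The event of switching is correlated with the loss of the rounded strategy. And near a least favorable distribution there is no slack, so even an exponentially rare wrong switch can destroy minimaxity. We overcome the first by a switch that is almost independent of the rounded sample, however rare it is. We overcome the second by overruling certain very unlucky roundings. These are also rare, but near the boundary they are far more likely than a switch, and so they pay for it.

Several tools are borrowed. Splitting a common component off a transition kernel is the device of Nummelin (1978). Extending a sample by draws from its empirical distribution is a simple form of sample amplification (Axelrod et al., 2020). In Section 3 the stakes are those of Martinez-Taboada and Ramdas (2026), and setting aside observations that have been moved to the null mean goes back to Schlag (2008).

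Section 2 contains the main result and its applications. Section 3 deals with testing, and Section 4 concludes.

## 2 Decisions about Means

A decision maker observes $Y_1,\dots,Y_N$, drawn independently from $P\in\mathcal P$, where $\mathcal P$ is a set of distributions on $[0,1]^K$. All components are observed, so $K$ independent samples of equal size correspond to a product distribution. Component $k$ has mean $\mu_k$ and variance $\sigma_k^2$. A choice $z$ incurs the loss $W(z,\mu)\ge0$. Strategies may be randomized, and $R(g,P)$ is the expected loss of $g$.

The dimension $K$ is fixed. Everything else may depend on $N$, so the loss can be normalized. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

The independent transformation turns $y$ into $b\in\{0,1\}^K$ with probability
$$t_y(b)=\prod_k y_k^{b_k}(1-y_k)^{1-b_k}.$$
Let $P^b=\int t_y\,dP(y)$, and assume that $P^b\in\mathcal P$ whenever $P\in\mathcal P$. For a strategy $f$ on binary samples, let $f^b$ apply $f$ to the transformed sample. Schlag's result rests on the identity $R(f^b,P)=R(f,P^b)$.

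We measure distance from the boundary of the cube by
$$\omega(y)=\min_b t_y(b)=\prod_k\min\{y_k,1-y_k\}\le\tfrac12,\qquad \omega(P)=\int\omega\,dP,\qquad \hat\omega=\frac1N\sum_i\omega(Y_i).$$
For $K=1$, we have $\omega(P)=0$ exactly when $P$ is binary. Since $\omega(y)\le2y_k(1-y_k)$,
$$\sigma_k^2\le\mu_k(1-\mu_k)-\omega(P)/2.\tag{1}$$

### 2.1 Minimax Risk

For large $N$ put
$$a=\lceil N^{4/5}\rceil,\qquad r=\lceil N^{9/10}\rceil,\qquad n=N-a-r.$$
Fix a binary strategy $f$ and a *ceiling* $V(P)\ge R(f,P^b)$. In the leading case $f$ is minimax for the binary members of $\mathcal P$, and $V$ is its maximal risk. Let $g$ and $g'$ be strategies that use $N$ and $n$ observations respectively. Usually they are the same rule at two sample sizes.

A *tampering* is a randomized map $\tau$ on binary samples that alters only the first $a$ observations. Given $\eta\in(0,1)$, let
$$R_\tau(P)=E\min\{W(f(\tau(B)),\mu),\,1/\eta\},\qquad B\sim(P^b)^N.$$
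We use three conditions.

**(A)** The second moments of the losses of $f^b$, $g$ and $g'$ are bounded uniformly in $N$ and $P\in\mathcal P$.

**(B)** For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $N$, both $R(g,P)$ and $R(g',P)$ are at most $V(P)-c_\varepsilon$ whenever $\omega(P)\ge\varepsilon$.

**(C)** There are $\eta\in(0,1)$ and tamperings $\tau$ such that, for all large $N$, each $P\in\mathcal P$ satisfies
$$R(f,P^b)\le V(P)-\eta\qquad\text{or}\qquad R_\tau(P)\ge R(g',P)+\eta.$$

**Proposition 1** *Assume (A), (B) and (C). Then there are strategies $h$ and numbers $\varepsilon_N\to0$ with the following properties.*

*(i) $R(h,P)\le V(P)$ for every $N$ and every $P\in\mathcal P$.*

*(ii) $h=f$ on binary samples, and $h=g$ on every sample with $\hat\omega\ge\varepsilon_N$.*

*(iii) For each $\varepsilon>0$, $R(h,P)-R(g,P)\to0$ uniformly over $P$ with $\omega(P)\ge\varepsilon$.*

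*In particular, if $f$ is minimax for the binary members of $\mathcal P$ and $V$ is its maximal risk, then $h$ is minimax on $\mathcal P$ for every $N$.*

In words, (B) says that $g$ profits from interior outcomes. Condition (C) says that wherever $f$ has little slack, tampering makes it worse than $g'$. The conclusion is that a modification of $g$ on samples near the boundary meets the ceiling with no error term. The choice $V(P)=R(f,P^b)$ gives a strategy that dominates $f^b$.

**Proof.** Fix $\varepsilon>0$ and let $N$ be large. Constants and $o(1)$ terms may depend on $\varepsilon$ but are uniform in $P$. Write $Q=P^b$ and $w=\omega(P)$. We use Chernoff's bound in the following form: the average of $k$ independent $[0,1]$-valued variables with mean $w$ is at least $x>0$ with probability at most $(ew/x)^{kx}$.

*Step 1: another way to carry out the transformation.* Divide the sample into consecutive blocks $I_1,I_2,I_3$ of sizes $a,r,n$. Generate a binary sample $B$ as follows.

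Transform $I_3$ in the usual way, and let $\hat Q$ be the empirical distribution of the result.

Independently *flag* each $i\in I_2$ with probability $\omega(Y_i)$. If $i$ is flagged, draw $B_i$ from $\hat Q$. Otherwise draw it from
$$\frac{t_{Y_i}-\omega(Y_i)\hat Q}{1-\omega(Y_i)}.$$
This is a distribution because $t_y(b)\ge\omega(y)$.

Given the entries of $B$ in $I_2\cup I_3$, let $D$ be the law of the first $a$ entries that results from filling $I_1$ with independent draws from $\hat Q$ and then applying $\tau$. Put $\Omega=\prod_{i\in I_1}\omega(Y_i)$. With probability $\Omega$, declare that the event $U$ occurs and draw $(B_i)_{i\in I_1}$ from $D$. Otherwise draw these entries from
$$\frac{\bigotimes_{i\in I_1}t_{Y_i}-\Omega D}{1-\Omega}.$$

At each stage the two cases average to the usual transformation. Hence, given the data, $B$ has law $\bigotimes_i t_{Y_i}$. The flags are independent with probability $w$ each, and $U$ has probability $\gamma=w^a\le2^{-a}$. The flags, the event $U$ and the observations in $I_3$ are mutually independent.

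Let $\delta_N=(2^Kr/n)^{1/2}$, which tends to zero. We make two claims in total variation, for conditioning events of positive probability:

- Given any pattern of flags, the law of $B$ is within $\delta_N$ of $Q^N$.
- Given $U$, the law of $B$ is within $\delta_N$ of the image of $Q^N$ under $\tau$.

For the first claim, condition also on the entries in $I_3$, which have law $Q^n$. The entries in $I_2$ are then independent. Each has law $\hat Q$ or
$$\frac{Q-w\hat Q}{1-w}=Q-\frac{w}{1-w}(\hat Q-Q).$$
As $w\le\frac12$, both laws have $\chi^2$-divergence from $Q$ at most $\chi^2(\hat Q,Q)$, and $E\chi^2(\hat Q,Q)\le2^K/n$. The entries in $I_1$ have law $Q^a$, independently of the flags and the other entries. Relative entropy is bounded by $\chi^2$. By the chain rule, the relative entropy of the conditional law of $B$ with respect to $Q^N$ is therefore at most $2^Kr/n$. Pinsker's inequality gives the claim.

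For the second claim, note that $U$ is independent of the entries in $I_2\cup I_3$, which have law $Q^{r+n}$. Before $\tau$ is applied, the filled sample thus has relative entropy at most $2^Ka/n$. Applying $\tau$ does not increase total variation distance.

*Step 2: a strategy below the ceiling.* Let $S$ be the event that there are at least $3\varepsilon r$ flags, and let $\pi=\Pr(S)$. If $w<\varepsilon$, then
$$\pi\le(e/3)^{3\varepsilon r}(w/\varepsilon)^{3\varepsilon r}\le(e/3)^{3\varepsilon r}\varepsilon^{-a}\gamma=o(1)\gamma,\tag{2}$$
because $a=o(r)$.

Let $h_1$ apply $g'$ to the observations in $I_3$ if $U$ or $S$ occurs, and let it apply $f$ to $B$ otherwise. Denote the losses of $f(B)$ and $g'$ by $L$ and $L'$, and their expectations by $R_f$ and $R'$. Then
$$R(h_1,P)=R_f+E[L'-L;\,U]+E[L'-L;\,S\setminus U].$$
By independence and the second claim,
$$E[L'-L;\,U]\le\gamma\,(R'-R_\tau(P)+\delta_N/\eta).$$
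Next, $E[L';S\setminus U]\le\pi R'$. Put $\ell=\delta_N^{-1/2}$. Condition (A) gives $E\min\{L,\ell\}\ge R_f-C/\ell$ for a constant $C$. The first claim and $\Pr(S\cap U)=\pi\gamma$ then give
$$E[L;\,S\setminus U]\ge\pi\,(R_f-C/\ell-\ell\delta_N-\ell\gamma)=\pi\,(R_f-o(1)).$$
Writing $V=V(P)$, we conclude that
$$V-R(h_1,P)\ge(1-\pi)(V-R_f)+\pi\,(V-R'-o(1))+\gamma\,(R_\tau(P)-R'-o(1)).\tag{3}$$

Suppose that the first alternative in (C) holds. The last term of (3) is at least $-o(1)$. If $w\ge\varepsilon$, then by (B) the first two terms sum to at least $\min\{\eta,c_\varepsilon/2\}$. If $w<\varepsilon$, then by (2) they sum to at least $\eta-o(1)$.

Suppose that the second alternative holds. The first term of (3) is nonnegative and the last is at least $\gamma\eta/2$. The middle term is at least $\pi c_\varepsilon/2$ if $w\ge\varepsilon$. If $w<\varepsilon$, it is at least $-o(1)\gamma$ by (2), and $\pi\le\gamma$.

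So there is $c>0$ such that, for all large $N$ and all $P$,
$$R(h_1,P)\le V-c\,(\pi+\gamma).\tag{4}$$

*Step 3: passing to $g$.* Let $\lambda$ be $(\hat\omega-12\varepsilon)/\varepsilon$, truncated to $[0,1]$. Let $h$ follow $g$ with probability $\lambda$ and $h_1$ otherwise. The loss of $h_1$ is at most $L+L'$, so its second moment is bounded.

If $w\ge4\varepsilon$, then $\pi=1-o(1)$. Moreover $\operatorname{Var}\lambda\le1/(N\varepsilon^2)$. By the Cauchy–Schwarz inequality,
$$R(h,P)=(E\lambda)R(g,P)+(1-E\lambda)R(h_1,P)+o(1).$$
This is less than $V$ by (B) and (4).

If $w<4\varepsilon$, the Cauchy–Schwarz inequality and Chernoff's bound give
$$R(h,P)-R(h_1,P)\le C\Pr(\hat\omega\ge12\varepsilon)^{1/2}\le C(e/3)^{6\varepsilon N}(4\varepsilon)^{-a}\gamma=o(1)\gamma.$$
Hence $R(h,P)\le V$ by (4).

Thus (i) holds for all $N$ above a threshold that depends on $\varepsilon$. We have $h=g$ when $\hat\omega\ge13\varepsilon$. On a binary sample $\lambda=0$ and neither $U$ nor $S$ can occur, so $h=f$.

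Now let $\varepsilon$ tend to zero so slowly that $N$ stays above the threshold, and set $\varepsilon_N=13\varepsilon$. For the finitely many remaining $N$, take $h=f^b$ and $\varepsilon_N=1$. This proves (i) and (ii). Part (iii) follows from (ii) and (A), since $\Pr(\hat\omega<\varepsilon_N)\to0$ uniformly when $\omega(P)$ is bounded away from zero. The last statement holds because $\mathcal P$ contains its binary members. ■

Condition (C) cannot be omitted. Let $K=1$, let $\mathcal P$ contain all distributions, and consider two choices with
$$W(0,\mu)=\tfrac12,\qquad W(1,\mu)=1\{\mu\le1/N\}.$$
Then $f\equiv0$ is minimax with value $\frac12$, and $g=g'\equiv1$ satisfies (A) and (B). A minimax strategy must choose $0$ almost surely whenever $\mu\le1/N$. Every sample has positive probability under some distribution with such a mean. So every minimax strategy chooses $0$ on every sample.

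### 2.2 Bounded Loss

We next construct $g$ for a general bounded loss and quantify the gain. Let $0\le W\le1$. Let $\mathcal P$ consist of all product distributions with mean in a set $M\subseteq[\zeta,1-\zeta]^K$, where $\zeta>0$ is fixed. Let $R^*(j)$ be the minimax risk for the same loss and the same $M$ when the data are $j$ binary observations. For $\kappa\ge1$ put
$$\mathcal P_\kappa=\{P\in\mathcal P:\ \sigma_k^2\le\mu_k(1-\mu_k)/\kappa\text{ for all }k\},$$
so that $\mathcal P_1=\mathcal P$.

**Proposition 2** *Let $f$ attain $R^*(N)$. Assume that*

*(a) $\liminf_N\,[R^*(N)-R^*(\lfloor\kappa N\rfloor)]>0$ for each $\kappa>1$;*

*(b) there are $\eta\in(0,1)$ and tamperings $\tau$ such that, for large $N$, $R_\tau(P)\ge R^*(N)+\eta$ whenever $R(f,P^b)>R^*(N)-\eta$.*

*Then there are strategies $h$, minimax on $\mathcal P$ for every $N$, such that for every $\kappa\ge1$*
$$\sup_{P\in\mathcal P_\kappa}R(h,P)\le R^*(\lfloor\kappa N\rfloor)+o(1).\tag{5}$$
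*For integer $\kappa$, no strategy has maximal risk below $R^*(\kappa N)$ on $\mathcal P_\kappa$.*

By comparison, the maximal risk of $f^b$ equals $R^*(N)$ on every $\mathcal P_\kappa$.

**Proof.** The function $R^*$ is nonincreasing. Extending a sample by draws from its empirical distribution, as in Step 1, shows that
$$R^*(j)\le R^*(j')+\big(2^K(j'-j)/j\big)^{1/2}\qquad\text{for }j<j'.\tag{6}$$

Fix a small $\delta>0$ and define $g'$ as follows. Use $\lceil\sqrt n\rceil$ observations to compute empirical variances $\hat\sigma_k^2$ and empirical means $\hat\mu_k$, the latter truncated to $[\zeta,1-\zeta]$. Put
$$\hat v_k=\hat\mu_k(1-\hat\mu_k),\qquad\hat\kappa=\min_k\frac{\hat v_k}{\hat\sigma_k^2+\delta},\qquad J=\lfloor\hat\kappa N\rfloor.$$
Let $\bar Y$ be the mean of the other observations. Let $\xi_k$ be independent centered normal variables with variances $\hat v_k/\hat\kappa-\hat\sigma_k^2\ge\delta$. Round $J(\bar Y_k+\xi_k/\sqrt N)$ to the nearest $S_k\in\{0,\dots,J\}$. Independently for each $k$, place $S_k$ ones at random among $J$ positions. To this binary sample apply a strategy with maximal risk at most $R^*(J)+1/N$.

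With probability tending to one, all preliminary estimates are accurate to within $N^{-1/8}$. Given such estimates, the law of $S_k$ is within $o(1)$ of $\mathrm{Bin}(J,\mu_k)$ in total variation, uniformly in $P$. To see this, pass to a subsequence along which $\mu_k$, $\sigma_k$ and $\hat\kappa$ converge. The central limit theorem applies to $\sqrt N(\bar Y_k-\mu_k)$. After adding $\xi_k$, the density converges pointwise to the centered normal density with variance $\lim\mu_k(1-\mu_k)/\hat\kappa$. Scheffé's lemma and the local limit theorem for the binomial distribution give the assertion.

Therefore $R(g',P)\le ER^*(J)+o(1)$. If $P\in\mathcal P_\kappa$ with $\kappa\le\delta^{-1/2}$, then $J\ge\kappa N(1-C\sqrt\delta)$ with probability tending to one, where $C$ depends only on $\zeta$. By (6),
$$R(g',P)\le R^*(\lfloor\kappa N\rfloor)+O(\delta^{1/4})+o(1).$$
Letting $\delta\to0$ slowly, we obtain a $g'$ that satisfies (5) for every $\kappa\ge1$.

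Apply Proposition 1 with $g=g'$ and $V=R^*(N)$. Condition (A) is clear. By (1), $\omega(P)\ge\varepsilon$ implies $P\in\mathcal P_{1+2\varepsilon}$, so (a) gives (B). Assumption (b) and the bound for $g'$ at $\kappa=1$ give (C) with $\eta/2$. Hence $h$ is minimax, which is (5) for $\kappa=1$. For $\kappa>1$, the quantity $\omega(P)\ge\prod_k(\mu_k(1-\mu_k)-\sigma_k^2)$ is bounded away from zero on $\mathcal P_\kappa$. So Proposition 1(iii) gives (5).

For integer $\kappa$, the class $\mathcal P_\kappa$ contains the distributions with components $\mathrm{Bin}(\kappa,\mu_k)/\kappa$, $\mu\in M$. A sample of size $N$ from one of these is a function of $\kappa N$ binary observations. This proves the lower bound. ■

### 2.3 Estimation

In the following applications $V$ is the minimax value, and $g'$ is the rule $g$ applied to $n$ observations.

**Corollary 1** *Let $\mathcal P$ consist of all distributions, or of all product distributions, on $[0,1]^K$. Under quadratic loss there are non-randomized estimators of $\mu$ that are minimax for every $N$ and equal the sample mean whenever $\hat\omega\ge\varepsilon_N$, where $\varepsilon_N\to0$.*

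**Proof.** Take $W=N\|z-\mu\|^2$. Let $f$ be the Hodges–Lehmann estimator $(\sqrt N\bar B_k+\frac12)/(\sqrt N+1)$ in each component. On binary distributions it has constant risk
$$V=\frac{KN}{4(\sqrt N+1)^2}\to\frac K4.$$
It is Bayes for independent beta priors on product distributions, and hence minimax.

The sample mean has risk $\sum_k\sigma_k^2$, so (1) gives (B). The usual bound on fourth moments of averages gives (A).

For (C), overwrite the first $a$ observations by all ones or by all zeros, with equal probability. In at least one of these cases the expectation of $\bar B_1$ moves by at least $a/(2N)$, which is of larger order than $N^{-1/2}$. Thus $R_\tau(P)\ge1/(2\eta)-o(1)$ uniformly, and (C) holds for small $\eta$.

Finally, replace $h$ by its conditional expectation given the data. By Jensen's inequality this does not increase risk. ■

The next application has a discontinuous loss, and it needs no formula for the binary minimax strategy.

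**Corollary 2** *Let $\mathcal P$ consist of all distributions on $[0,1]$, and fix $d>0$ with $2\Phi(-2d)<\frac12$. There are randomized intervals of length $2d/\sqrt N$ that maximize the minimal coverage of $\mu$ for every $N$ and are centered at the sample mean whenever $\hat\omega\ge\varepsilon_N$, where $\varepsilon_N\to0$.*

**Proof.** Take $W=1\{|z-\mu|>d/\sqrt N\}$ for $z\in[0,1]$. By compactness and lower semicontinuity, there is a binary minimax strategy $f$ that depends only on the number of ones.

The sample mean has risk $2\Phi(-d/\sigma)+o(1)$ uniformly in $P$. This follows from the Berry–Esseen theorem when $\sigma\ge N^{-1/4}$, and from Chebyshev's inequality otherwise. The local asymptotic minimax theorem for Bernoulli observations at $\mu=\frac12$ gives $\liminf V\ge2\Phi(-2d)$ (van der Vaart, 1998, Theorem 8.11). So $V\to2\Phi(-2d)$, and (1) gives (B). Condition (A) is clear.

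For (C), draw $x$ uniformly from $[0,1]$. Replace each of the first $a$ entries, independently with probability $p=N^{-1/5}$, by a Bernoulli draw with mean $x$. Put $q=ap/N\sim N^{-2/5}$.

A binomial law with success probability $p$ is within $p$ in total variation of the Poisson law with the same mean (Barbour and Hall, 1984). So the law of the number of replacements is within $p+q$ of $\mathrm{Bin}(N,q)$. Given $x$, the law of the number of ones is therefore within $p+q$ of $\mathrm{Bin}(N,\nu)$, where $\nu=\mu+q(x-\mu)$.

Under the latter law, $f$ covers $\nu$ with probability at least $1-V$. Also $|\nu-\mu|>2d/\sqrt N$ with probability $1-o(1)$, and in that case no interval covers both $\nu$ and $\mu$. Hence $R_\tau(P)\ge1-V-o(1)$, while $R(g',P)\le V+o(1)$. As $\lim V<\frac12$, condition (C) holds. ■

### 2.4 Treatment Choice

Consider two treatments with outcomes in $[0,1]$, and independent samples of size $N$ from each. The loss from choosing treatment $z$ is its regret $\max_k\mu_k-\mu_z$. The *empirical success rule* chooses the treatment with the larger sample mean and breaks ties by a fair coin. For binary outcomes it attains minimax regret (Stoye, 2009, Proposition 1).

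**Corollary 3** *For arbitrary outcome distributions on $[0,1]$, there are rules that attain minimax regret for every $N$ and equal the empirical success rule on the untransformed data whenever $\hat\omega\ge\varepsilon_N$, where $\varepsilon_N\to0$.*

**Proof.** Multiply regret by $\sqrt N$, and let $f$ and $g$ be the empirical success rule. Put $x=\sqrt N|\mu_1-\mu_2|$ and $s^2=\sigma_1^2+\sigma_2^2$.

By Hoeffding's inequality, each of $f^b$, $g$ and $g'$ errs with probability at most $e^{-x^2/4}$ for large $N$. This gives (A). Combining it with the normal approximation used in Corollary 2 shows that $g$ and $g'$ have risk $x\Phi(-x/s)+o(1)$, uniformly in $P$. With $c_0=\max_{u>0}u\Phi(-u)$ we obtain $V\to c_0/\sqrt2$. By (1), $s^2\le\frac12-\omega(P)$, so (B) holds.

If $\eta\le c_0/4$ and $R(f,P^b)>V-\eta$, then for large $N$ the value $x$ lies in a fixed interval $[x_0,x_1]\subset(0,\infty)$. Overwrite the first $a$ pairs all by $(1,0)$ or all by $(0,1)$, with equal probability. Since $a/\sqrt N\to\infty$, the rule $f$ then picks the favored treatment with probability $1-o(1)$. For $\eta\le1/x_1$ it follows that
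$$R_\tau(P)-R(g',P)\ge x_0\big(\tfrac12-\Phi(-\sqrt2\,x_0)\big)-o(1).$$
So (C) holds for small $\eta$. ■

## 3 Hypothesis Testing

Let $K=1$, fix $m,\alpha\in(0,1)$, and consider testing $\mu\le m$ against $\mu>m$. Put
$$v=m(1-m),\qquad\Psi(w,x)=\Phi(\Phi^{-1}(w)+x).$$
Let $f_{k,w}$ be the randomized test on $k$ binary observations that rejects for large totals and has size $w$ at $m$. Write $\beta_N(\mu)$ for the power of $f_{N,\alpha}$, and $\beta_h(P)$ for the rejection probability of a test $h$.

Schlag's test $f_{N,\alpha}^b$ maximizes the minimal power at each alternative mean, a property he calls *parameter most powerful*. We want to keep this property at all alternatives at once. Proposition 1 does not apply, because the margin in (B) vanishes both near $m$ and far from it.

**Proposition 3** *There are randomized tests $h$ with the following properties.*

*(i) For every $N$ and every $P$ on $[0,1]$, $\beta_h(P)\ge\beta_N(\mu)$ if $\mu\ge m$, and $\beta_h(P)\le\beta_N(\mu)$ if $\mu\le m$.*

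*(ii) For each $\sigma_0>0$, uniformly over $P$ with $\mu\ge m$ and $\sigma\ge\sigma_0$,*
$$\beta_h(P)\ge\Psi\big(\alpha,\sqrt N(\mu-m)/\sigma\big)-o(1).$$

By (i), $h$ has size exactly $\alpha$, is unbiased and is parameter most powerful. By (ii), it has the local power of the t test, whereas the local power of Schlag's test has $\sqrt v$ in place of $\sigma$.

The bound in (ii) is sharp. Let $P_0$ have mean $m$ and variance $\sigma^2>0$, and let $dP_N\propto e^{uy/\sqrt N}dP_0$ with $u>0$. Then $\sqrt N(\mu-m)\to u\sigma^2$, and the Neyman–Pearson test of $P_0$ against $P_N$ has limiting power $\Psi(\alpha,u\sigma)$.

**Proof.** In this proof $n$ denotes a generic sample size.

*Step 1: binomial tests.* Apply $f_{k',w}$ to $k$ Bernoulli draws with mean $\mu\ge m$ and $k'-k$ draws with mean $m$, where $k\le k'\le2k$. With $u=\sqrt k(\mu-m)$, the rejection probability is
$$\Psi\Big(w,\,u\sqrt{k/(k'v)}\Big)+o(1)\,u\tag{7}$$
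as $k\to\infty$, uniformly for bounded $u$ and for $w$ in a compact subset of $(0,1)$.

Indeed, at $u=0$ the probability is $w$. Its derivative in $u$ is $E[f_{k',w}\,(S-k\mu)/\sqrt k]/(\mu(1-\mu))$, where $S$ is the total of the first $k$ draws. By the central limit theorem and uniform integrability, this differs by $o(1)$ from the derivative of the main term in (7).

*Step 2: a betting test.* Fix $0<\varepsilon<\min\{\alpha,1-\alpha,\sqrt v\}$. We define a test $g_n$ on $n$ observations. Let $s_0=\sqrt v$, and for $i\ge1$ let $s_i$ be $\big(i^{-1}\sum_{j\le i}(Y_j-m)^2\big)^{1/2}$ truncated to $[\varepsilon,\sqrt v]$. Put $w_0=\alpha$ and
$$w_{i+1}=w_i+\frac{\varphi(\Phi^{-1}(w_i))}{s_i\sqrt{n-i}}\,(Y_{i+1}-m).$$
Let $T$ be the first $i$ at which
$$w_i\notin[\varepsilon,1-\varepsilon],\qquad\text{or}\qquad\Big|\sum_{j\le i}(Y_j-m)\Big|\ge\sqrt n/\varepsilon,\qquad\text{or}\qquad i\ge(1-\varepsilon)n.$$
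Then apply $f^b_{n-T,w_T}$ to the remaining observations. For large $n$ we have $w_T\in[\varepsilon/2,1-\varepsilon/2]$ and $n-T\ge\varepsilon n/2$.

Let $\theta=\sqrt n(\mu-m)$ range over a bounded interval $[0,\Theta]$. Put $\rho^2=E(Y-m)^2$, and let $s$ be $\rho$ truncated to $[\varepsilon,\sqrt v]$. Since $\rho^2\le v+\theta/\sqrt n$, we have $\rho^2\le s^2+\theta/\sqrt n$.

For $c\in\{s,\sqrt v\}$ define $x_i=\theta\sqrt{1-i/n}/c$ and $M_i=\Psi(w_i,x_i)$. With $z=\Phi^{-1}(w)$,
$$\Psi_x=\varphi(z+x),\qquad\Psi_w=\frac{\varphi(z+x)}{\varphi(z)},\qquad\Psi_{ww}=-\frac{x\,\varphi(z+x)}{\varphi(z)^2}.$$
Also $\Psi_{www}=O(x)$ on compact sets, because $\Psi(w,0)=w$. On $\{i<T\}$, Taylor's formula therefore gives
$$E[M_{i+1}-M_i\mid Y_1,\dots,Y_i]=\frac{\theta\,\Psi_x(w_i,x_i)}{\sqrt{n(n-i)}}\cdot\frac{2cs_i-s_i^2-\rho^2}{2cs_i^2}+O(\theta n^{-3/2}).$$
As $c\ge s$, the last fraction is at least $-O(|s_i-s|+n^{-1/2})$. Moreover $E|s_i-s|=O((i+1)^{-1/2})$. Summing over $i$ yields
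$$EM_T\ge\Psi(\alpha,\theta/c)-O(\theta n^{-1/2}).\tag{8}$$

Take $c=\sqrt v$. By (7), the conditional rejection probability at time $T$ is $M_T+o(1)\theta$. Hence, uniformly in $P$ with $\theta\in[0,\Theta]$,
$$\beta_{g_n}(P)\ge\Psi(\alpha,\theta/\sqrt v)-o(1)\,\theta.\tag{9}$$

Now take $c=s$, and suppose that $\sigma\ge\sigma_0$, where $\varepsilon\le\sigma_0\le\sqrt v$ and $\varepsilon<1/\Theta$. Then $s\ge\sigma_0$ and $s=\sigma+o(1)$. The power of $g_n$ is at least $Ew_T$. The difference $M_T-w_T$ is at most

- $\Psi(\varepsilon,\Theta/\sigma_0)$ if $w_T<\varepsilon$,
- $\varepsilon$ if $w_T>1-\varepsilon$,
- $\Theta\sqrt\varepsilon/\sigma_0$ if $T\ge(1-\varepsilon)n$.

By Kolmogorov's inequality, the remaining reason for stopping has probability at most $(1/\varepsilon-\Theta)^{-2}$. So (8) gives
$$\beta_{g_n}(P)\ge\Psi(\alpha,\theta/\sigma)-e(\varepsilon)-o(1),\tag{10}$$
where $e(\varepsilon)\to0$ as $\varepsilon\to0$ for fixed $\Theta$ and $\sigma_0$.

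Finally, for any $\mu\in(m,1)$ put
$$\Lambda=\log\frac{\mu(1-m)}{m(1-\mu)}\ge4(\mu-m),\qquad H=\log\frac{1-m}{1-\mu}-m\Lambda.$$
Let $Z_i$ equal $Y_i$ for $i\le T$, and its binary transform for $i>T$. Each $Z_i$ lies in $[0,1]$ and has conditional mean $\mu$ given the past. By convexity, the conditional expectation of $e^{-\Lambda(Z_i-m)}$ is at most $e^{-H}$.

By Chebyshev's inequality, the critical value of the final binomial test is at most $(n-T)m+\sqrt{n/(2\varepsilon)}$. Together with the stopping rule, this shows that acceptance implies $\sum_i(Z_i-m)\le C_\varepsilon\sqrt n$ for a constant $C_\varepsilon$. Markov's inequality gives
$$1-\beta_{g_n}(P)\le\exp(-nH+C_\varepsilon\Lambda\sqrt n).\tag{11}$$

*Step 3: exact dominance.* Flag each of the $N$ observations independently with probability $\varepsilon\omega(Y_i)$. Replace each unflagged observation $y$ by
$$y'=\frac{y-\varepsilon\omega(y)m}{1-\varepsilon\omega(y)}\in[0,1].$$
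The binary transformation can be carried out by drawing with mean $m$ at flagged positions and with mean $y'$ at the others. Let $F$ be the number of flags and $n=N-F$. Given the flags, the $n$ new observations are independent, with a common law $P'$ whose mean is
$$\mu'=m+\frac{\mu-m}{1-\varepsilon\omega(P)}.$$
Let $h$ apply $g_n$ to these observations if $\varepsilon^2N\le F\le\varepsilon N$. Otherwise let it apply $f_{N,\alpha}$ to the binary sample just described.

Suppose that $\mu\ge m$, and fix $F$ in this range. It suffices to show that $g_n$ under $P'$ is at least as powerful as the *noisy test*, which applies $f_{N,\alpha}$ to $n$ draws with mean $\mu'$ and $F$ draws with mean $m$. Define $\theta$, $\Lambda$ and $H$ from $\mu'$.

Let $S$ and $S_0$ be the totals of the two groups of draws, and consider the event
$$(C_\varepsilon+1)\sqrt n\le S-nm\le(C_\varepsilon+2)\sqrt n,\qquad S_0-Fm\le-C'\sqrt N.$$
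For a large constant $C'$, the noisy test accepts on this event. Since $F\ge\varepsilon^2N$, the central limit theorem shows that for large $N$ its probability at $\mu'=m$ is at least some constant $p>0$. The likelihood ratio of $\mu'$ to $m$ is $\exp(\Lambda(S-nm)-nH)$. So the noisy test accepts with probability at least
$$p\exp\big(-nH+(C_\varepsilon+1)\Lambda\sqrt n\big).$$
By (11), $g_n$ is at least as powerful whenever $\theta\ge\frac14\log(1/p)$. The case $\mu'=1$ follows by continuity.

For smaller $\theta$, (7) bounds the power of the noisy test by
$$\Psi\Big(\alpha,\theta\sqrt{(1-\varepsilon^2)/v}\Big)+o(1)\,\theta.$$
The main term in (9) exceeds this main term by at least a positive constant times $\theta$. So for large $N$ the comparison holds here too.

The construction is unchanged if we replace $y,m,\alpha$ by $1-y,1-m,1-\alpha$ and exchange acceptance and rejection. This handles $\mu\le m$. Thus (i) holds for all $N$ above a threshold that depends only on $\varepsilon$, $m$ and $\alpha$.

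*Step 4: efficiency.* Fix $\sigma_0\le\sqrt v$ and $\Theta$. First let $0\le\sqrt N(\mu-m)\le\Theta$.

If $\omega(P)\ge2\varepsilon$, then $\varepsilon^2N\le F\le\varepsilon N$ with probability $1-o(1)$. On this event $\sqrt n(\mu'-m)=\sqrt N(\mu-m)(1+O(\varepsilon))$. The variance of $P'$ is $\sigma^2(1+O(\varepsilon))+o(1)$. So (10) gives (ii) up to an error that vanishes with $\varepsilon$.

If $\omega(P)<2\varepsilon$, then $\sigma^2\ge v-2\varepsilon-o(1)$. The same conclusion follows from (i) and (7).

If instead $\sqrt N(\mu-m)>\Theta$, then (i), (7) and the monotonicity of $\beta_N$ give power at least $\Psi(\alpha,\Theta/\sqrt v)-o(1)$. This is close to one when $\Theta$ is large.

For each large integer $j$, take $\sigma_0=1/j$ and $\Theta=j$, and choose $\varepsilon$ so that the error due to $\varepsilon$ is below $1/j$. Use the resulting test for $N_j\le N<N_{j+1}$, where the $N_j$ increase fast enough that (i) holds and the $o(1)$ terms are below $1/j$. Before the first $N_j$, use $f_{N,\alpha}^b$. These tests satisfy (i) and (ii). ■

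## 4 Conclusion

Rounding to binary values determines the minimax value, but under conditions (A)–(C) it is needed only on samples concentrated near the boundary of the cube. On all other samples the decision maker can use the sample mean, the empirical success rule, or any other strategy that satisfies these conditions, and still attain minimax risk exactly.

There are three limitations. The exact guarantees hold at every sample size, but we have not computed the sample sizes at which the gains begin, and the proofs would give large values. We assume that all components are observed in each round, which excludes Schlag's unbalanced designs. And Proposition 3 covers a single mean. We do not know whether the exact unbiased test for comparing two means can be improved in the same way.
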